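# Trace-and-Lock: Tight Sample Complexity for Adaptive Data Analysis with Low-Sensitivity Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sets are routinely reused, with each analysis chosen after the results of earlier ones are known. A standard model for this practice is a sequence of $k$ adaptively chosen low-sensitivity queries: arbitrary statistics of $n$ observations that change by at most $1/n$ when one observation is replaced. Differential privacy estimates all their expectations to accuracy $\alpha$ from $\widetilde O(\sqrt k/\alpha^2)$ samples. Matching lower bounds have required the mechanism to be accurate on its own sample as well, and without that restriction a factor of $1/\alpha$ has been missing. We close this gap. At constant confidence, *the sample complexity is $\Theta(\sqrt k/\alpha^2)$, with no logarithmic factors and no restriction on the mechanism*. Our lower bound finds a part of the population that is underrepresented in the sample, and then uses secret sharing to pose a query whose value a fresh sample would reveal but the reused sample does not. Our upper bound masks a random part of the sample and rounds the result, and it allows failure probabilities as small as $e^{-\alpha\sqrt k}$ at no extra cost. For many queries over a small universe $\mathcal X$, we also prove an unrestricted lower bound of order $\sqrt{\log|\mathcal X|}\,\log k/\alpha^3$.

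## 1 Introduction

Classical guarantees for a statistical estimate assume that the question was fixed before the data were seen. In machine learning, features, models and diagnostics are usually chosen by looking at earlier results on the same data. Adaptive data analysis asks how many observations are needed to keep such a sequence of estimates valid (Dwork et al., 2015; Hardt and Ullman, 2014).

Two classes of questions have been studied most. *Statistical queries* ask for the mean of a bounded function of one observation. *Low-sensitivity queries* (Bassily et al., 2016) ask for the mean of a stable function of an entire sample. Up to scaling, the second class includes bounded U-statistics of fixed order, the optimal value of empirical risk minimization with a bounded loss, and the cross-validation error of a learner with uniform stability $O(1/n)$. This paper concerns the second class.

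**Low-Sensitivity Queries.** Let $P$ be a distribution on a finite universe $\mathcal X$. A *query of arity $w$* is a function $q:\mathcal X^w\to\mathbb R$ that changes by at most $1/w$ when one argument is changed. Its population value is
$$q(P)=\mathbb E_{X\sim P^w}\,q(X).$$
A mechanism holds a sample $S\sim P^n$. An analyst, who may know $P$ but does not see $S$, submits queries $q_1,\dots,q_k$, and receives the answer $a_t$ before choosing $q_{t+1}$. The mechanism is *$(\alpha,\beta)$-accurate* if, for every $P$ and every analyst,
$$\mathbb P\Big(\max_{t\le k}|a_t-q_t(P)|>\alpha\Big)\le\beta. \tag{1}$$
Statistical queries are the case $w=1$, and they can be posed at any arity by averaging. Low-sensitivity queries are the case $w=n$. We write $n^*(k,\alpha,\beta)$ for the smallest $n$ such that every finite universe admits an $(\alpha,\beta)$-accurate mechanism for $k$ low-sensitivity queries.

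**Challenges in Determining the Sample Complexity.** Bassily et al. (2016) proved $n^*=\widetilde O(\sqrt k/\alpha^2)$. Dagan and Kur (2022) sharpened this to $O(\sqrt{k\log(1/(\alpha\beta))}/\alpha^2)$, provided $\alpha\beta\ge e^{-k/\mathrm{polylog}(k)}$. The attack of Steinke and Ullman (2015) gives $n^*=\Omega(\sqrt k/\alpha)$.

Nissim et al. (2018) reached $\Omega(\sqrt k/\alpha^2)$ only for restricted mechanisms, such as those whose answers must also be close to the empirical values. The restriction matters, because a general mechanism may split or reweight its sample to correct the bias that an analyst has created. Lyu and Talwar (2025) single out its removal as an important open question, which they state for statistical queries. To our knowledge, the gap has been open for low-sensitivity queries as well. Our aim is *a lower bound for this class that holds for every mechanism*, together with *an upper bound that matches it up to a constant*.

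### 1.1 Main Contributions

We prove that $n^*(k,\alpha,\beta)=\Theta(\sqrt k/\alpha^2)$ for all $k$, all sufficiently small $\alpha$, and every fixed $\beta\le1/3$. The paper is organized as follows.

- In Section 2, we describe an attack, Trace-and-Lock, and a mechanism, Mask-and-Round. All queries in the attack except the last are statistical queries. The mechanism evaluates each query once.
- In Section 3, we show that every accurate mechanism for queries of arity $w\le n$ over a large universe satisfies
$$n-w+\alpha w\ \ge\ c\sqrt k/\alpha .$$
For $w=n$, this is $n\ge c\sqrt k/\alpha^2$. For many queries over a small universe, the same attack gives $n\ge c\sqrt{\log|\mathcal X|}\log k/\alpha^3$.
- Also in Section 3, we show that Mask-and-Round needs $O(\sqrt k/\alpha^2)$ samples at constant confidence, and $O(\sqrt k/\alpha^2+\log(1/\beta)/\alpha^3)$ samples in general. For fixed small $\alpha$, the sample complexity is therefore $\Theta(\sqrt k+\log(1/\beta))$.

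### 1.2 Related Work

Most upper bounds transfer differential privacy into generalization (Dwork et al., 2015; Bassily et al., 2016; Jung et al., 2020; Dagan and Kur, 2022). Others control mutual information (Russo and Zou, 2016). Feldman and Steinke (2018) do so by comparing the interaction with a run that omits one observation. Blanc (2025) omits many observations and smooths the comparison run, and Fish et al. (2020) use subsampling to reduce running time. Our upper bound follows Blanc's strategy, but makes the comparison for each transcript separately. This controls Sibson's mutual information, which yields tail bounds as in Esposito et al. (2021).

Lower bounds rest on fingerprinting codes (Tardos, 2003; Bun et al., 2014) and their interactive versions (Hardt and Ullman, 2014; Steinke and Ullman, 2015). For a small universe, Lyu and Talwar (2025) prove a bound of order $\sqrt{\log|\mathcal X|}\log k/(\alpha^3\log(1/\alpha))$ for sample-accurate mechanisms, and a bound smaller by a factor of $\alpha$ for unrestricted ones. Gribelyuk et al. (2026) recently took up the corresponding gaps for statistical queries. We make no claim about the optimal power of $\alpha$ for that class. Rapoport et al. (2025) prove lower bounds for concentrated queries on dependent data, whereas our observations are independent.

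Our closest predecessors are Nissim et al. (2018) and Lyu and Talwar (2025). The first phase of our attack is a variant of theirs and uses the query structure of the latter. We analyze it from scratch to avoid logarithmic losses. The new step in the lower bound is the second phase, which turns a bias of the sample into an error of the mechanism.

## 2 An Attack and a Mechanism for Low-Sensitivity Queries

Throughout, $1\le w\le n$ and $0<\alpha<1$. Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants. We have not optimized any constant.

### 2.1 Background: Fingerprinting Attacks

In a fingerprinting attack, $P$ is uniform on $N$ users, each carrying a private key. The analyst assigns slightly biased random bits to the users and encrypts each bit under that user's key. The mechanism can read only the bits of sampled users, so an accurate estimate of the bias must correlate with those bits. Summing the correlations gives a score that tends to be larger inside the sample than outside it. Users with extreme scores are removed from later queries (Steinke and Ullman, 2015).

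The result is a query whose empirical and population values differ. This defeats a mechanism that reports empirical values, but it need not defeat other mechanisms.

### 2.2 Background: Threshold Secret Sharing

Shamir (1979) hides a secret $b$ in a finite field by drawing a uniform polynomial $g$ of degree at most $\tau$ subject to $g(0)=b$. Its values at any $\tau+1$ distinct nonzero points determine $b$. Its values at $\tau$ or fewer such points are uniform and independent of $b$. A small change in the number of available values therefore separates full knowledge from none.

### 2.3 The Attack: Trace-and-Lock

**Parameters.** The attack uses positive integers $T$ and $\ell$, and a power of two $h$. With $A=10^{10}$, put
$$m=\ell h,\quad \rho=A\alpha\sqrt h,\quad \Lambda=\frac{m\sqrt T}{\rho}=\frac{\ell\sqrt{Th}}{A\alpha},\quad \zeta=50\rho\sqrt T,\quad \tau=\Big\lfloor\frac n2-\frac{\Lambda}{1600}\Big\rfloor. \tag{2}$$
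We always take $\rho\le1/2$. On a first reading one may set $\ell=h=1$, which already gives the bound $\sqrt k/\alpha^2$ over a large enough universe.

**The population.** Let $k_1=Th2^\ell$, and let $N$ be the smallest multiple of $m$ with
$$N\ge n^2+\alpha^{-2}\log(200k_1).$$
Let $\mathbb F$ be a prime field with $N<|\mathbb F|\le2N$, and regard $[N]$ as a set of nonzero elements of $\mathbb F$. The universe is $\mathcal X_0=[N]\times\{\pm1\}^T\times\mathbb F$. Draw independent uniform keys $\xi_j\in\{\pm1\}^T$ and $\kappa_j\in\mathbb F$, and let $P$ be uniform on the $N$ users $(j,\xi_j,\kappa_j)$.

Divide the users equally among $m$ types indexed by $[\ell]\times[h]$, and let $i(j)$ be the type of user $j$. Fix an $h\times h$ Hadamard matrix $H$. Let $V$ consist of the $h2^\ell$ vectors
$$v_{(i_1,i_2)}=\sigma_{i_1}H_{l,i_2},\qquad \sigma\in\{\pm1\}^\ell,\ l\in[h].$$
Finally, let $\pi$ be the density on $[-\rho,\rho]$ proportional to $(1-\theta^2/\rho^2)^4$.

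The attack has two modules. The first finds a set $B$ containing about half of the population but noticeably less than half of the sample.

---

**Algorithm 1. Trace-and-Lock: Tracing Module**

Set $z_{0,j}=0$ for all $j\in[N]$. For $t=1,\dots,T$:

1. Let $\mathcal A_t=\{j:|z_{t-1,j}|<\zeta\}$ be the active users, and let $\lambda_{t,i}$ be the fraction of type $i$ that is active.
2. Draw $\theta_{t,i}\sim\pi$ independently over types, and set $\mu_{t,i}=\lambda_{t,i}\theta_{t,i}$. Given $\theta_t$, draw independent $f_{t,j}\in\{\pm1\}$ with means $\theta_{t,i(j)}$.
3. Set $\tilde f_{t,j}=\mathbb I(j\in\mathcal A_t)f_{t,j}\xi_{j,t}$. For each $v\in V$, ask the statistical query
$$q_{t,v}(j,\xi,\kappa)=\tfrac12v_{i(j)}\tilde f_{t,j}\,\xi_t$$
and receive $a_{t,v}$. Here $\xi_t$ is the $t$th coordinate of the argument $\xi$.
4. Let $\hat\mu_t$ minimize $\max_{v\in V}|a_{t,v}-\langle v,\mu\rangle/(2m)|$ over $\mu\in[-\rho,\rho]^m$, taking the minimizer of least Euclidean norm. Set $e_t=\hat\mu_t-\mu_t$.
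5. Set $u_{t,j}=f_{t,j}/(1+f_{t,j}\theta_{t,i(j)})$ and
$$z_{t,j}=z_{t-1,j}+\mathbb I(j\in\mathcal A_t)\,e_{t,i(j)}u_{t,j}.$$

**Output:** A set $B$ that includes each $j$ independently with probability $\frac12-\frac{z_{T,j}}{4\zeta}$.

---

Each score increment has absolute value at most $4\rho\le\zeta$. Hence $|z_{T,j}|\le2\zeta$, and the inclusion probabilities lie in $[0,1]$.

The second module shares a secret among the users in $B$. It is skipped if $\tau<0$.

---

**Algorithm 2. Trace-and-Lock: Locking Module**

1. Draw a uniform sign $b$ and a uniform polynomial $g$ over $\mathbb F$ of degree at most $\tau$ with $g(0)=b$. Set $\tilde g_j=g(j)+\kappa_j$ for $j\in B$.
2. For $x\in\mathcal X_0^w$ and a polynomial $g'$, let $\mathrm{agr}(g',x)$ be the number of $j\in B$ for which $x$ has an entry $(j,\xi,\kappa)$ with $\tilde g_j-\kappa=g'(j)$.
3. Ask the query
$$q_{\rm lock}(x)=\frac1{2w}\Big(\max_{g'(0)=1}\mathrm{agr}(g',x)-\max_{g'(0)=-1}\mathrm{agr}(g',x)\Big),$$
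where both maxima range over polynomials of degree at most $\tau$.

---

The mechanism receives the complete description of every query and may be computationally unbounded.

### 2.4 The Mechanism: Mask-and-Round

Here $w=n$. Fix any $x_0\in\mathcal X$. For $R\subset[n]$, let $S^R$ be the sample with its entries in $R$ replaced by $x_0$. Define
$$\varphi(x)=\cos^2(\pi x/2)\,\mathbb I(|x|\le1),$$
where $\pi$ is the usual constant. Then $\sum_{y\in\mathbb Z}\varphi(x-y)=1$ for every real $x$.

---

**Algorithm 3. Mask-and-Round**

Set $r=\lfloor\alpha n/4\rfloor$ and $\gamma=\alpha/4$. On receiving $q_t$:

1. Draw a fresh uniform subset $R_t\subset[n]$ of size $r$.
2. Draw an integer $Y_t$, equal to $y$ with probability $\varphi(q_t(S^{R_t})/\gamma-y)$.
3. Answer $a_t=\gamma Y_t$.

---

With probability one, every answer satisfies
$$|a_t-q_t(S)|\le\gamma+r/n\le\alpha/2. \tag{3}$$

### 2.5 Discussion on the Role of Arity

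The quantity $n-w+\alpha w$ measures how many observations a mechanism can afford to lose. It has $n-w$ more than the query takes as input, and replacing another $\alpha w$ by arbitrary points changes the query by at most $\alpha$. The tracing module creates a shortage of order $\sqrt k/\alpha$ observations in $B$. The locking module makes this shortage fatal once it exceeds the allowance. Mask-and-Round spends the same allowance on masking.

## 3 Sample Complexity Guarantees

We now state the lower and upper bounds. Complete proofs are in Appendix A.

### 3.1 Theoretical Statement

Write $d=\log_2|\mathcal X|$. We consider two regimes, each with a sufficiently large universal constant $C$.

**Assumption 1 (Large universe).** $d\ge C(\alpha^2k+\log(k/\alpha))$.

This gives each user enough room for the keys. It places no restriction on $n^*$, which concerns all finite universes.

**Assumption 2 (Small universe and many queries).** $d\ge C\log((\log k)/\alpha)$ and $k\ge(d/\alpha^2)^2$.

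The first condition excludes universes so small that $P$ can be learned outright. The second describes the regime in which a logarithmic dependence on $k$ is relevant.

**Theorem 1 (Lower Bound).** *There are universal constants $c,\alpha_0,k_0>0$ with the following property. Let $\alpha\le\alpha_0$, $k\ge k_0$ and $1\le w\le n$. Suppose that some mechanism with $n$ samples is $(\alpha,1/3)$-accurate for $k$ queries of arity $w$ over $\mathcal X$.*

*(a) Under Assumption 1, $\ n-w+\alpha w\ge c\sqrt k/\alpha$.*

*(b) Under Assumption 2, $\ n-w+\alpha w\ge c\sqrt d\,\log k/\alpha^2$.*

*In particular, low-sensitivity queries require $n\ge c\sqrt k/\alpha^2$ and $n\ge c\sqrt d\,\log k/\alpha^3$, respectively.*

The bounds for $w=n$ persist, up to a factor of two, whenever $w\ge(1-\alpha)n$. The attack in part (a) uses only $O(1+\alpha^2k)$ rounds of adaptivity. At $w=1$, part (a) recovers the known bound $\Omega(\sqrt k/\alpha)$.

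**Theorem 2 (Upper Bound).** *There is a universal constant $C$ such that, if $n\ge C\sqrt k/\alpha^2$, Algorithm 3 is $(\alpha,\beta)$-accurate for $k$ low-sensitivity queries over any finite universe, with*
$$\beta=\min\Big\{e^{-n\alpha^3/32},\ \frac{6\sqrt k}{n\alpha^2}\Big\}.$$

**Corollary 1 (Sample Complexity).** *For $\alpha\le\alpha_0$, $k\ge1$ and $0<\beta\le1/3$,*
$$c\,\frac{\sqrt k+\log(1/\beta)}{\alpha^2}\ \le\ n^*(k,\alpha,\beta)\ \le\ \frac{C}{\alpha^2}\Big(\sqrt k+\min\Big\{\frac{\log(1/\beta)}{\alpha},\frac{\sqrt k}{\beta}\Big\}\Big).$$
*Thus $n^*=\Theta(\sqrt k/\alpha^2)$ for every fixed $\beta$, and also uniformly over $e^{-\alpha\sqrt k}\le\beta\le1/3$. For every fixed $\alpha\le\alpha_0$, $n^*=\Theta(\sqrt k+\log(1/\beta))$.*

### 3.2 Proof Sketch

**Why a biased sample is not sufficient.** An integration by parts shows that accurate answers give the sampled users a total score of order $mT$. Scores are capped at order $\rho\sqrt T$, so the sample has about $\Lambda$ fewer members of $B$ than a fresh sample would. Asking for $P(B)$ need not cause an error, because the mechanism might estimate it from observations that it has used less heavily. We need a query for which no such correction is possible.

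**Main idea: placing a decoding threshold inside the shortage.** On $w$ draws from $P$ containing $D$ distinct members of $B$, the locking query equals
$$b\,(D-\tau)_+/(2w).$$
We put $\tau$ above the mechanism's count and more than $2\alpha w$ below $\mathbb ED$. The population value then has magnitude greater than $\alpha$, while its sign is independent of everything that the mechanism sees. The difference of maxima in Algorithm 2 extends this function to the whole universe with sensitivity $1/w$, without disclosing $b$.

**Comparing the mechanism with runs that use one fixed mask.** For the upper bound, we construct comparison runs in which the same set $R$ is masked in every round. Each ignores the observations in $R$ entirely. After slightly enlarging the rounding probabilities, the geometric mean of their likelihoods dominates the true likelihood of every transcript. Geometric means multiply across rounds, so adaptivity causes no further loss. A generalized Hölder inequality then transfers concentration bounds for fixed queries to the adaptively chosen ones.

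## 4 Discussion

We have determined, up to a constant, the number of samples needed to answer adaptive low-sensitivity queries at constant confidence. The dependence on $k$ and $\alpha$ obtained through differential privacy is optimal for this class up to logarithms, even among computationally unbounded mechanisms. Those logarithms can be removed by masking and rounding.

Several questions remain. First, for very small $\beta$, our bounds on the cost of confidence differ by a factor of up to $1/\alpha$, and the upper bound of Dagan and Kur (2022) is smaller than ours for some small values of $\beta$. Second, we do not have an upper bound matching Theorem 1(b), or one matching Theorem 1(a) for every arity. Third, the locking query is adversarial. It would be useful to identify natural subclasses of nonlinear statistics that admit a smaller sample complexity.

## Appendix A: Proofs of Main Theoretical Results

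### A.1 Definitions and Notations

In the analysis of the attack, probabilities include the random choice of keys. Let $I\subset[N]$ be the set of distinct sampled users, so $|I|\le n$.

Let $\mathcal F_0$ be generated by the sample, including the complete keys of the sampled users, and by all of the mechanism's random coins. Define
$$\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\tilde f_t),\qquad \mathcal F_t=\mathcal F_{t-1}\vee\sigma\big(\theta_t,f_t,(\xi_{j,t})_{j\in[N]}\big).$$
Then $\mathcal F_{t-1}\subset\mathcal G_t\subset\mathcal F_t$. The set $\mathcal A_t$ is $\mathcal F_{t-1}$-measurable. The queries and answers of round $t$, and hence $\hat\mu_t$, are $\mathcal G_t$-measurable.

Define the prior score by
$$s_{t,i}=\frac{\pi'(\theta_{t,i})}{\pi(\theta_{t,i})}=\frac{-8\theta_{t,i}}{\rho^2-\theta_{t,i}^2}.$$
These variables are independent and centered. Since $\int_{-1}^1x^4dx=2/5$ and $\int_{-1}^1(1-x^2)^4dx=256/315$,
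$$\mathbb Es_{t,i}^4\le(8/\rho)^4. \tag{4}$$
Let $U$ be the orthogonal block-diagonal matrix with $\ell$ blocks equal to $H/\sqrt h$.

We use two published inequalities.

- **Bounded differences** (McDiarmid, 1989). If a function $F$ of $n$ independent variables changes by at most $1/n$ when one variable changes, then $\mathbb P(|F-\mathbb EF|>x)\le2e^{-2nx^2}$.
- **Generalized Hölder inequality** (Finner, 1992). Let $F_1,\dots,F_M$ be nonnegative functions of independent variables, with each variable used by at most $D$ of the functions. Then $\mathbb E\prod_jF_j^{1/D}\le\prod_j(\mathbb EF_j)^{1/D}$.

### A.2 Proof of Theorem 1

Put $\varepsilon=10^{-5}$ and consider the conditions
$$\rho\le\tfrac12,\qquad mT\ge(A/\varepsilon)^2,\qquad n-w+\alpha w\le\varepsilon\Lambda. \tag{5}$$
They imply $\alpha n\le n-w+\alpha w\le\varepsilon\Lambda$. They also imply $1/\alpha=A\Lambda/(\ell\sqrt{Th})\le A\Lambda/\sqrt{mT}\le\varepsilon\Lambda$. Hence
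$$1\le\sqrt n\le\tfrac12(\alpha n+1/\alpha)\le\varepsilon\Lambda. \tag{6}$$

**Lemma 1 (Tracing).** *Suppose that (5) holds. For every mechanism, with probability at least $0.94$, either some answer in Algorithm 1 has error greater than $\alpha$, or*
$$|I\cap B|\le\tau\qquad\text{and}\qquad|B|\ge\frac{N-n}2-6\sqrt N. \tag{7}$$

**Lemma 2 (Locking).** *Suppose that $\tau\ge0$. Then $q_{\rm lock}$ is a query of arity $w$, and*
$$q_{\rm lock}(P)=\frac{b}{2w}\,\mathbb E[(D-\tau)_+\mid B],$$
*where $D$ counts the distinct members of $B$ among $w$ fresh uniform draws from $[N]$. Conditionally on $\mathcal F_T$ and $B$, on the event $|I\cap B|\le\tau$, the sign $b$ is uniform and independent of the mechanism's answer.*

#### A.2.1 The attack succeeds under (5)

On the event (7) we have $\tau\ge0$. Using $w\le n$ and $N\ge n^2$,
$$\mathbb E[D\mid B]=|B|\big(1-(1-1/N)^w\big)\ge\frac{w|B|}N-\frac{w^2}{2N}\ge\frac w2-7.$$
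By (5) and (6),
$$\mathbb E[D\mid B]-\tau-2\alpha w\ge\frac\Lambda{1600}-\frac{n-w}2-2\alpha w-7\ge\Big(\frac1{1600}-9\varepsilon\Big)\Lambda>0.$$
Lemma 2 now gives $|q_{\rm lock}(P)|>\alpha$. No number is within $\alpha$ of both possible values of $q_{\rm lock}(P)$. The last answer is therefore wrong with conditional probability at least $1/2$.

Both alternatives in Lemma 1 are determined by $\mathcal F_T$ and $B$. Thus some answer is wrong with probability at least $0.47$. By averaging, this holds for some fixed choice of keys, which gives a fixed distribution $P$ and a fixed randomized analyst.

The attack uses at most $Th2^\ell+1$ queries, and
$$\log_2|\mathcal X_0|\le T+2\log_2N+1. \tag{8}$$
It also runs on any larger universe. To see this, identify $\mathcal X_0$ with a subset, and send all other points to a fixed point of $\mathcal X_0$ before evaluating a query.

#### A.2.2 Choosing the parameters

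Take $\alpha_0=1/(2A)$. In each part we choose parameters satisfying the first two conditions in (5). We then show that the third would make the attack feasible, contradicting accuracy. It follows that $n-w+\alpha w>\varepsilon\Lambda$.

*Part (a).* Let $\ell=1$. Let $h$ be the largest power of two not exceeding $\min\{(k-1)/2,\,(2A\alpha)^{-2}\}$, and let $T=\lfloor(k-1)/(2h)\rfloor$. Then
$$\rho\le\tfrac12,\qquad\frac{k-1}4\le Th\le\frac{k-1}2,\qquad T\le1+4A^2\alpha^2k.$$
Hence the attack uses at most $k$ queries and $\Lambda\ge c\sqrt k/\alpha$. The second condition in (5) holds if $k_0$ is large enough.

If the third condition held, then $n\le\Lambda/\alpha\le\sqrt k/\alpha^2$, so $\log N=O(\log(k/\alpha))$. By (8) and Assumption 1, $\mathcal X_0$ would fit inside $\mathcal X$. This proves (a).

*Part (b).* Let $h$ be the largest power of two not exceeding $(2A\alpha)^{-2}$. Let $T=\lfloor d/2\rfloor$ and $\ell=\lfloor\frac12\log_2k\rfloor$. Then $\rho\le1/2$ and $\Lambda\ge c\sqrt d\log k/\alpha^2$. Assumption 2 gives the second condition in (5), as well as
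$$Th2^\ell+1\le\frac{d\sqrt k}{2\alpha^2}+1\le k.$$
If the third condition held, then $n\le\sqrt d\log_2k/\alpha^3$, so $\log N=O(\log(d\log k/\alpha))$. When the constant in Assumption 2 is large enough, this gives $2\log_2N+1\le d/2$. By (8), the attack would again be feasible. This proves (b). $\square$

### A.3 Proof of Theorem 2

**Lemma 3 (Comparison with masked runs).** *Let $\mathcal R$ be the family of $r$-subsets of $[n]$, where $1\le r<n$, and put $\nu=r/n$. Let $Y$ take countably many values, with $L_y(x)=\mathbb P(Y=y\mid S=x)$. Suppose that there are nonnegative functions $M_{y,R}(x)$, not depending on the coordinates of $x$ in $R$, such that for all $x$, $y$ and $R$,*
$$L_y(x)\le\prod_{R'\in\mathcal R}M_{y,R'}(x)^{1/|\mathcal R|},\qquad\sum_{y'}M_{y',R}(x)\le e^{\nu J}.$$
*If the sets $E_y\subset\mathcal X^n$ satisfy $P^n(E_y)\le\delta$ for some $\delta\in(0,1)$, then*
$$\mathbb P(S\in E_Y)\le\min\Big\{(e^J\delta)^\nu,\ \frac{J+\log2}{\log(1/\delta)}\Big\}.$$

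Call $Z$ *$\eta$-sub-Gaussian* if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\eta^2/2}$ for every real $\lambda$.

**Lemma 4 (One round of rounding).** *There is a universal $C_1$ with the following property. For every $0<\eta\le1$, there is a function $\psi:\mathbb R\to(0,\infty)$ such that, for all $x\in\mathbb R$ and all $\eta$-sub-Gaussian $Z$,*
$$\sum_{y\in\mathbb Z}\psi(x-y)\le e^{C_1\eta^2},\qquad\mathbb E\varphi(x+Z)\le\exp\big(\mathbb E\log\psi(x+Z)\big).$$

**Lemma 5 (Masking noise).** *Fix a low-sensitivity query $q$ and $x\in\mathcal X^n$. For uniform $R\in\mathcal R$, the variable $q(x^R)-\mathbb E_Rq(x^R)$ is $(\sqrt r/n)$-sub-Gaussian.*

We now prove the theorem. By conditioning on the analyst's coins, we may assume that $q_t$ is a function of $y_1,\dots,y_{t-1}$. For large $C$ we have $\alpha n\ge4$, so $r\ge1$ and $\alpha/8\le\nu\le\alpha/4$. Set
$$\eta^2=\frac r{n^2\gamma^2}=\frac{16\nu}{n\alpha^2}\le1,$$
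and take $\psi$ from Lemma 4. For a transcript $y\in\mathbb Z^k$, the likelihood and its comparison functions are
$$L_y(x)=\prod_{t=1}^k\mathbb E_R\,\varphi\big(q_t(x^R)/\gamma-y_t\big),\qquad M_{y,R}(x)=\prod_{t=1}^k\psi\big(q_t(x^R)/\gamma-y_t\big).$$

Applying Lemmas 4 and 5 to each factor gives the first hypothesis of Lemma 3. Summing successively over $y_k,y_{k-1},\dots,y_1$ gives $\sum_yM_{y,R}(x)\le e^{C_1k\eta^2}$. The second hypothesis therefore holds with
$$J=16C_1k/(n\alpha^2).$$

Let $E_y$ be the set of $x$ for which $|q_t(x)-q_t(P)|>\alpha/2$ for some $t$. The queries are fixed once $y$ is fixed, so bounded differences gives
$$P^n(E_y)\le\delta:=2ke^{-n\alpha^2/2}.$$
By (3), the mechanism can fail only when $S\in E_Y$. If $n\alpha^2\ge C\sqrt k$ with $C$ large, then
$$\log(1/\delta)\ge\tfrac38n\alpha^2,\qquad J\le\sqrt k\le\tfrac18n\alpha^2.$$
The two bounds in Lemma 3 are then at most $e^{-\nu n\alpha^2/4}\le e^{-n\alpha^3/32}$ and $6\sqrt k/(n\alpha^2)$, respectively. $\square$

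### A.4 Proof of Corollary 1

The upper bound follows from Theorem 2.

For the lower bound, one accurate statistical query distinguishes Bernoulli distributions with means $1/2\pm2\alpha$, with both error probabilities at most $\beta$. Their Kullback–Leibler divergence is $O(\alpha^2)$. Data processing therefore gives
$$Cn\alpha^2\ge(1-2\beta)\log\frac{1-\beta}\beta\ge c\log(1/\beta).$$
This also gives $n\ge c\sqrt k/\alpha^2$ when $k<k_0$. For $k\ge k_0$, use Theorem 1(a) with $w=n$. $\square$

### A.5 Proofs of Key Lemmas

#### A.5.1 Proof of Lemma 1

We use two supporting lemmas, proved in Section A.6.

**Lemma 6 (Score increments).** *Given $\mathcal G_t$ and $\theta_t$, the variables $u_{t,j}$ for $j\notin I$ are independent and centered, with second moments at most $2$. Moreover,*
$$W_t:=\langle e_t,s_t\rangle+\sum_{j\in I}(z_{t,j}-z_{t-1,j})-\frac{m|\mathcal A_t|}N$$
*satisfies $\mathbb E[W_t\mid\mathcal F_{t-1}]=0$ and $\mathbb EW_t^2\le8\rho^2n+256m$.*

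**Lemma 7 (Decoding error).** *Let $e\in[-2\rho,2\rho]^m$ satisfy $|\langle v,e\rangle|\le8\alpha m$ for all $v\in V$. Then, for every $s\in\mathbb R^m$,*
$$|\langle e,s\rangle|\le4A^{-1/2}\rho\,m^{3/4}\|Us\|_4.$$

The vector $e_t$ is determined by $\mathcal G_t$ and $\theta_t$, and its coordinates have absolute value at most $2\rho$. By Lemma 6, the score increments of unsampled users are therefore orthogonal across both users and rounds. Hence
$$\mathbb E[z_{T,j}^2\mid\mathcal F_0]\le8\rho^2T\quad(j\notin I),\qquad\mathbb E\Big(\sum_{j\notin I}z_{T,j}\Big)^2\le8\rho^2TN. \tag{9}$$
We show that each of the following six events fails with probability at most $0.01$.

**(i) Population values.** For all $t$ and $v$,
$$|q_{t,v}(P)-\langle v,\mu_t\rangle/(2m)|\le\alpha.$$
Indeed, $q_{t,v}(P)=\frac1{2N}\sum_{j\in\mathcal A_t}v_{i(j)}f_{t,j}$. Given $\mathcal F_{t-1}$ and $\theta_t$, the summands are independent and the mean is $\langle v,\mu_t\rangle/(2m)$. The failure probability is at most $2k_1e^{-2N\alpha^2}\le0.01$.

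**(ii) Active users.** For all $t\le T$, $|\mathcal A_t|\ge N/2$.

A user who becomes inactive has $|z_{T,j}|\ge\zeta$. By (9), the expected fraction of such users is at most $8/2500+n/N$. Since $N\ge n^2+\alpha^{-2}\ge2n/\alpha$, Markov's inequality bounds the failure probability by $0.0064+\alpha$. This is below $0.01$ because $\alpha\le1/(2A)$.

**(iii) The score martingale.** $\sum_tW_t\ge-mT/8$.

By Lemma 6 and Chebyshev's inequality, the failure probability is at most
$$\frac{64T(8\rho^2n+256m)}{m^2T^2}=\frac{512n}{\Lambda^2}+\frac{16384}{mT}<0.01,$$
where we used (5) and (6).

**(iv) Prior scores.** $\sum_t\|Us_t\|_4\le1600\,Tm^{1/4}/\rho$.

Each coordinate of $Us_t$ is a linear combination of independent centered variables, with a coefficient vector of unit Euclidean norm. By (4), its fourth moment is at most $3(8/\rho)^4$. Thus $\mathbb E\|Us_t\|_4\le16m^{1/4}/\rho$, and Markov's inequality applies.

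**(v) Sampled members of $B$.**
$$|I\cap B|\le\frac{|I|}2-\frac1{4\zeta}\sum_{j\in I}z_{T,j}+5\sqrt n.$$
This follows from Chebyshev's inequality, since the variance given $\mathcal F_T$ is at most $n/4$.

**(vi) Size of $B$.** $|B|\ge(N-n)/2-6\sqrt N$.

By (9),
$$\mathbb E\Big(|B\setminus I|-\frac{N-|I|}2\Big)^2\le\frac N4+\frac{8\rho^2TN}{16\zeta^2}=\frac N4+\frac N{5000}.$$
Markov's inequality for this square gives the claim.

Now suppose that all six events occur and that every answer in Algorithm 1 is $\alpha$-accurate. By (i), the feasible point $\mu_t$ has objective value at most $2\alpha$ in Step 4, so the minimizer $\hat\mu_t$ does too. Consequently, $|\langle v,e_t\rangle|\le8\alpha m$ for all $v\in V$. Lemma 7 and (iv) give
$$\sum_t|\langle e_t,s_t\rangle|\le6400A^{-1/2}mT\le mT/8.$$
Together with (ii) and (iii), this yields
$$\sum_{j\in I}z_{T,j}=\sum_t\Big(W_t+\frac{m|\mathcal A_t|}N-\langle e_t,s_t\rangle\Big)\ge\frac{mT}4.$$
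Finally, (v) and (6) give
$$|I\cap B|\le\frac n2-\frac\Lambda{800}+5\sqrt n\le\frac n2-\frac\Lambda{1600}.$$
The left side is an integer, so it is at most $\tau$. With (vi), this is (7). $\square$

#### A.5.2 Proof of Lemma 2

**Sensitivity.** Removing an entry of $x$ lowers $\mathrm{agr}(g',x)$ by zero or one, and inserting an entry raises it by zero or one. A replacement therefore changes each maximum by at most one, and changes $q_{\rm lock}$ by at most $1/w$.

**Population value.** Let $x$ consist of points in the support of $P$, including exactly $D$ distinct members of $B$. Each such member satisfies $\tilde g_j-\kappa_j=g(j)$. The maximum over $g'(0)=b$ is therefore $D$, attained by $g$.

A polynomial with $g'(0)=-b$ differs from $g$, since $\mathbb F$ has odd characteristic. It thus agrees with $g$ at no more than $\tau$ points. Conversely, interpolation gives such a polynomial that agrees with $g$ at any prescribed $\min(D,\tau)$ nonzero points. The maximum over $g'(0)=-b$ is therefore $\min(D,\tau)$, and
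$$q_{\rm lock}(x)=b\,(D-\tau)_+/(2w).$$

**Secrecy.** Condition on $\mathcal F_T$ and $B$. The answer is then a function of $(\tilde g_j)_{j\in B}$. The keys $\kappa_j$ for $j\notin I$ have not been used and remain independent and uniform. Hence $(\tilde g_j)_{j\in B\setminus I}$ is uniform and independent of $(b,g)$.

If $|I\cap B|\le\tau$, interpolation shows that $(g(j))_{j\in I\cap B}$ is uniform for either value of $b$. The distribution of the whole vector $(\tilde g_j)_{j\in B}$ therefore does not depend on $b$. $\square$

#### A.5.3 Proof of Lemma 3

Let $p=1/(1-\nu)$, and take norms under $P^n$. Each coordinate lies outside exactly $|\mathcal R|/p$ of the sets in $\mathcal R$. The generalized Hölder inequality and the inequality of arithmetic and geometric means give
$$\|L_y\|_p\le\prod_R(\mathbb EM_{y,R})^{1/|\mathcal R|}\le\frac1{|\mathcal R|}\sum_R\mathbb EM_{y,R}.$$
Consequently, $\sum_y\|L_y\|_p\le e^{\nu J}$.

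Put $a_y=\mathbb E[L_y\mathbb I_{E_y}]$ and $b_y=\mathbb E[L_y\mathbb I_{E_y^c}]$. By Hölder's inequality,
$$a_y\delta^{-\nu}\le\|L_y\mathbb I_{E_y}\|_p,\qquad b_y\le\|L_y\mathbb I_{E_y^c}\|_p.$$
The vector $(a_y\delta^{-\nu},b_y)$ thus has $\ell_p$ norm at most $\|L_y\|_p$.

Write $a=\sum_ya_y=\mathbb P(S\in E_Y)$, so that $\sum_yb_y=1-a$. The triangle inequality and the identity $\nu p=p-1$ give
$$a(a/\delta)^{p-1}+(1-a)(1-a)^{p-1}\le e^{(p-1)J}. \tag{10}$$
Dropping the second term gives $a\le(e^J\delta)^\nu$. Applying the weighted inequality of arithmetic and geometric means to (10) gives
$$a\log(a/\delta)+(1-a)\log(1-a)\le J.$$
Binary entropy is at most $\log2$, so $a\log(1/\delta)\le J+\log2$. $\square$

#### A.5.4 Proof of Lemma 4

Let $\omega(x)=e^{-(|x|-3)_+}$. For a large universal constant $K\ge1$, put $a=K\eta^2$ and
$$\psi(x)=e^{\eta^2}\big(\varphi(x)+a\,\omega(x)\big).$$
Since $\sum_{y\in\mathbb Z}\omega(x-y)\le11$, the first assertion holds with $C_1=1+11K$.

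For the second, write $F=\varphi(x+Z)$ and $\bar F=\mathbb EF$. Sub-Gaussianity gives $\mathbb EZ^2\le\eta^2$, $\mathbb EZ^4\le16\eta^4$ and $\mathbb Ee^{2|Z|}\le2e^2$. The constants $C$ below do not depend on $K$.

**Case $|x|\ge2$.** By the Markov and Cauchy–Schwarz inequalities,
$$\bar F\le\mathbb P(|Z|\ge|x|-1)\le e^{1-|x|}\,\mathbb E[Z^2e^{|Z|}]\le C\eta^2e^{-|x|}.$$
On the other hand,
$$\exp\big(\mathbb E\log\psi(x+Z)\big)\ge ae^{-|x|-\mathbb E|Z|}\ge K\eta^2e^{-|x|-1}.$$
This is at least $\bar F$ when $K$ is large.

**Case $|x|<2$.** Here $\omega(x+Z)\ge e^{-(|Z|-1)_+}\ge e^{-Z^2}$, so $\psi(x+Z)\ge e^{\eta^2-Z^2}(F+a)$. Define
$$Q=\mathbb E\frac{(F-\bar F)^2}{F+a}=(\bar F+a)^2\,\mathbb E\frac1{F+a}-(\bar F+a).$$
The geometric mean dominates the harmonic mean, and $\mathbb EZ^2\le\eta^2$. Hence
$$\exp\big(\mathbb E\log\psi(x+Z)\big)\ge\Big(\mathbb E\frac1{F+a}\Big)^{-1}=\frac{(\bar F+a)^2}{\bar F+a+Q}\ge\bar F+a-Q.$$
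It remains to show that $Q\le a$.

The function $\sqrt\varphi$ is $2$-Lipschitz, so $|\sqrt F-\sqrt{\varphi(x)}|\le2|Z|$. The triangle inequality in $L^2$ then gives $|\sqrt{\bar F}-\sqrt{\varphi(x)}|\le2\eta$. Thus
$$\Delta:=|\sqrt F-\sqrt{\bar F}|\le2(|Z|+\eta).$$
Since $(F-\bar F)^2\le\Delta^2(2\sqrt F+\Delta)^2\le8F\Delta^2+2\Delta^4$,
$$Q\le8\,\mathbb E\Delta^2+\frac{2\,\mathbb E\Delta^4}a\le C\eta^2(1+1/K)\le a$$
for large $K$. $\square$

#### A.5.5 Proof of Lemma 5

Reveal the elements of $R$ one at a time, sampling without replacement. Fix the elements already revealed, and consider two possible values of the next one. Transposing these two values couples the remaining draws so that the final sets are equal or differ by one swap. The masked samples then differ in at most two coordinates.

Each increment of the Doob martingale of $q(x^R)$ therefore lies, given the past, in an interval of length $2/n$. Hoeffding's lemma bounds its conditional moment generating function by $e^{\lambda^2/(2n^2)}$. Multiplying over the $r$ steps proves the claim. $\square$

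### A.6 Proofs of Supporting Lemmas

**Proof of Lemma 6.** The calculation is the integration by parts behind the van Trees inequality (Gill and Levit, 1995) and score attacks (Cai et al., 2023).

Condition on $\mathcal F_{t-1}$. For $j\notin I$, the pads $\xi_{j,t}$ are fresh independent signs, so the corresponding ciphertexts are jointly independent of $(\theta_t,f_t)$. For $j\in I\cap\mathcal A_t$, the ciphertext reveals exactly $f_{t,j}$.

Given $\mathcal G_t$ and $\theta_t$, the bits of unsampled users therefore remain independent with their original means. If $f\in\{\pm1\}$ has mean $\theta\in[-1/2,1/2]$, then $f/(1+f\theta)$ has mean zero and second moment $1/(1-\theta^2)\le2$. This proves the first assertion.

Let $I_i$ be the set of active sampled users of type $i$. Given $\mathcal G_t$, the coordinates of $\theta_t$ are independent, with densities
$$p_i(\theta)\ \propto\ \pi(\theta)\prod_{j\in I_i}(1+f_{t,j}\theta).$$
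Their logarithmic derivatives at $\theta_{t,i}$ are
$$G_i=\frac{p_i'(\theta_{t,i})}{p_i(\theta_{t,i})}=s_{t,i}+\sum_{j\in I_i}u_{t,j}.$$
Since $\sum_i\lambda_{t,i}=m|\mathcal A_t|/N$, we have
$$W_t=\sum_i(e_{t,i}G_i-\lambda_{t,i}).$$

The vector $\hat\mu_t$ is fixed given $\mathcal G_t$, so these summands are conditionally independent. They are also conditionally centered. Indeed, $p_i$ vanishes at $\pm\rho$, and therefore
$$\mathbb E[e_{t,i}G_i\mid\mathcal G_t]=\int_{-\rho}^{\rho}(\hat\mu_{t,i}-\lambda_{t,i}\theta)\,p_i'(\theta)\,d\theta=\lambda_{t,i}.$$
It follows that $\mathbb E[W_t\mid\mathcal F_{t-1}]=0$ and
$$\mathbb EW_t^2\le\sum_i\mathbb E[e_{t,i}^2G_i^2]\le4\rho^2\sum_i\mathbb EG_i^2.$$

Given $\mathcal F_{t-1}$ and $\theta_t$, all the $u_{t,j}$ are independent and centered. By (4),
$$\mathbb E[G_i^2\mid\mathcal F_{t-1}]\le64/\rho^2+2|I_i|.$$
Summing over types and using $\sum_i|I_i|\le n$ gives $\mathbb EW_t^2\le256m+8\rho^2n$. $\square$

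**Proof of Lemma 7.** Split $e$ into blocks $e^{(1)},\dots,e^{(\ell)}\in\mathbb R^h$. For each row $l$ of $H$, a suitable choice of the signs $\sigma$ in the definition of $V$ gives
$$\sum_{i_1=1}^{\ell}\big|(He^{(i_1)})_l\big|\le8\alpha m.$$
Summing over $l$ and dividing by $\sqrt h$ gives $\|Ue\|_1\le8\alpha m\sqrt h=8\rho m/A$. Orthogonality gives $\|Ue\|_2\le2\rho\sqrt m$. By Hölder's inequality and interpolation,
$$|\langle e,s\rangle|\le\|Ue\|_{4/3}\|Us\|_4\le\|Ue\|_1^{1/2}\|Ue\|_2^{1/2}\|Us\|_4\le4A^{-1/2}\rho\,m^{3/4}\|Us\|_4.\qquad\square$$
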